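\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\def\gC{{\mathcal C}}\def\gD{{\mathcal D}}\def\gL{{\mathcal L}}
\def\gM{{\mathcal M}}\def\gP{{\mathcal P}}\def\gU{{\mathcal U}}\def\gZ{{\mathcal Z}}
\def\E{{\mathbb E}}\def\Pr{{\mathbb P}}\def\R{{\mathbb R}}
\def\KL{{\rm KL}}\def\kl{{\rm kl}}\def\TV{{\rm TV}}\def\Wass{{\rm W}}\def\dis{{\rm dist}}

\title{Sharp Generalization Certificates for Statistically Robust\\ Wasserstein Distributionally Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Statistically robust Wasserstein distributionally robust optimization (SR-WDRO) lets an adversary transport the data within a Wasserstein budget $\varepsilon$ and then reweight it within a Kullback--Leibler budget $\gamma$.
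Its training loss is known to bound the test loss, except with probability $e^{-\gamma n}$ times a factor that is exponential in a covering number of the sample space.
We show that this factor can be replaced by $2$ once $\varepsilon$ reaches the scale of the Wasserstein sampling error. We also replace $\gamma$ by a larger exponent, which converges to the exact worst-case exponent on every compact metric space.
For losses whose superlevel sets have finite VC dimension, the same certificate holds without any covering number of the sample space.
Finally, we prove lower bounds. On $d$-dimensional spaces with $d\ne2p$, where $p$ is the Wasserstein order, they determine up to constants how many samples certify all losses, jointly in both budgets and the confidence level.
\end{abstract}

\section{Introduction}

A robust training objective is most useful when its value also bounds the loss on unseen data. To obtain this property and to reduce robust overfitting, \citet{liu2025} proposed SR-WDRO. Given the empirical distribution $\gD_n$ of $n$ independent samples from a distribution $\gD$ on a compact space $\gZ$, it minimizes over $\theta\in\Theta$ the loss
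\begin{equation}\label{eq:loss}
\gL_{\varepsilon,\gamma}(\theta,\gD_n)=\sup_{\gD'\in\gU_{\varepsilon,\gamma}(\gD_n)}\E_{\gD'}[L(\theta,z)],
\end{equation}
where $\gU_{\varepsilon,\gamma}(\gD_n)=\{\gD':\exists Q,\ \Wass_p(\gD_n,Q)\le\varepsilon,\ \KL(Q,\gD')\le\gamma\}$.
Write $\Delta$ for the diameter of $\gZ$ and $m(\gZ,\delta)$ for its covering number at radius $\delta$. Their main theorem states that
\begin{equation}\label{eq:old}
\Pr\Big(\forall\theta,\ \E_\gD[L(\theta,z)]\le\gL_{\varepsilon,\gamma}(\theta,\gD_n)\Big)\ge1-e^{-\gamma n}\Big(\frac4\delta\Big)^{m(\gZ,\delta)},
\qquad\delta=\Big(\frac{\varepsilon}{\Delta+1}\Big)^p.
\end{equation}

The prefactor in (\ref{eq:old}) comes from a union bound over a net of distributions. In dimension $d$ it makes the bound vacuous until $n$ is of order $\gamma^{-1}\varepsilon^{-pd}\log(1/\varepsilon)$. Concentration of $\Wass_p(\gD_n,\gD)$ avoids the net, but it makes no use of $\gamma$, and its exponent vanishes with $\varepsilon$.

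We obtain the advantages of both arguments at once. Put $\tau=(\varepsilon/\Delta)^p$, and let $\kappa_n$ be the sampling error defined in Section~\ref{sec:cert}, which is $O(n^{-p/d})$ in dimension $d>2p$. Whenever $\tau\ge2\kappa_n$, we show that the failure probability is at most
\begin{equation}\label{eq:simple}
2\exp\Big(-n\big(\sqrt\gamma+\sqrt2\,(\tau-2\kappa_n)\big)^2\Big)\ \le\ 2e^{-\gamma n}.
\end{equation}
The proof uses no net of distributions. It tilts the law of the sample and builds the intermediate distribution $Q$ from the one-step predictions of the tilted sequence.

Our contributions are the following.
\begin{itemize}
\item We prove generalization and robustness certificates with a constant prefactor and an exponent larger than $\gamma$ (Theorems~\ref{thm:gen} and~\ref{thm:rob}). They hold for arbitrary nonnegative losses.
\item For losses whose superlevel sets have VC dimension $V$, we show that $\kappa_n$ may be taken of order $\sqrt{V/n}$, whatever the dimension of $\gZ$.
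\item We compute the exact worst-case exponent on every compact metric space and show that our certificate attains it (Theorem~\ref{thm:exp}).
\item We bound the sample complexity from both sides by covering numbers. In dimension $d\ne2p$ the bounds agree up to constants (Theorem~\ref{thm:sample}).
\end{itemize}

\section{Related Works}

\textbf{KL divergence combined with transport.}
\citet{vanparys2021} established the large-deviation optimality of KL ambiguity sets. \citet{bennouna2022} and \citet{bennouna2023} combined them with a L\'evy--Prokhorov constraint. The closest works to ours are \citet{liu2025} and \citet{liu2023}. The latter studies the set in (\ref{eq:loss}) for $p=1$ and proves that every fixed $\varepsilon>0$ gives failure probability at most $e^{-\gamma n+o(n)}$, with finite-sample versions. As far as we know, all finite-sample coverage bounds with exponent $\gamma$ in this line of work have a prefactor exponential in a covering number. \citet{birrell2026} treat a related combination of divergences and transport. They compare empirical and population robust values, with an additive error that depends on the loss class.

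\textbf{Generalization of WDRO.}
Coverage by Wasserstein balls follows from convergence rates for empirical measures \citep{fournier2015,weed2019,dedecker2026}. For regular loss classes, \citet{gao2023}, \citet{azizian2023} and \citet{le2025} avoid the curse of dimensionality. \citet{xu2026} certify binary losses under transport shifts using held-out data or sample compression. These results do not give the failure probability $e^{-\gamma n}$ for (\ref{eq:loss}).

\textbf{Non-asymptotic large deviations.}
Sanov's upper bound has no prefactor on convex sets \citep{csiszar1984}, but our failure event is the complement of a convex set. The use of the entropy chain rule and averaged conditional laws in our proof comes from the weak convergence proof of Sanov's theorem by \citet{dupuis1997}. Our Laplace bound (\ref{eq:laplace}) is an empirical-measure analogue of inequalities of \citet{vitale1996} for Gaussian processes and of \citet{augeri2019} for Bernoulli and exponential processes. Augeri also derives nonlinear large deviation bounds from such inequalities. We further borrow the clipping of likelihood ratios from \citet{huber1965}, the method of mixtures from \citet{robbins1970}, and a standard multiscale coupling \citep[see][]{weed2019}.

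\section{Preliminaries}

\textbf{Notations.}
Throughout, $(\gZ,\dis)$ is a compact metric space of diameter $\Delta>0$, and $\gP(\gZ)$ is its set of Borel probability measures. The number $m(\gZ,r)$ is the least number of closed balls of radius $r$, centered in $\gZ$, that cover $\gZ$. We fix $p\in[1,\infty)$ and $\gamma\ge0$. Each $L(\theta,\cdot)$ is a nonnegative real Borel function. A lower bound on the probability of an event means that it contains a measurable event satisfying the bound.

The quantity $\Wass_p^p(\mu,\nu)$ is the least value of $\E[\dis(z,z')^p]$ over couplings of $\mu$ and $\nu$. We set $\KL(\mu,\nu)=\int\log\frac{d\mu}{d\nu}\,d\mu$ if $\mu\ll\nu$ and $+\infty$ otherwise, and $\TV(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|$. Finally, $\kl(a,q)$ is the KL divergence between Bernoulli laws with means $a$ and $q$.

\begin{defi}[Two-point exponent]
For $a\in(0,1)$, let $q_\gamma(a)$ be the unique $q\in(0,a]$ with $\kl(a,q)=\gamma$. For $t\in[0,1)$, define
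\[
I(\gamma,t)=\inf_{0<a<1-t}\kl\big(a+t,\,q_\gamma(a)\big).
\]
\end{defi}

Thus $I(\gamma,0)=\gamma$. Lemma~\ref{lem:I} shows that $I(\gamma,t)\ge(\sqrt\gamma+\sqrt2\,t)^2$.

\section{Sharp certificates for SR-WDRO}

Section~\ref{sec:cert} states the certificates. Section~\ref{sec:opt} shows in what sense they are optimal.

\subsection{Certified generalization}\label{sec:cert}

We use two measures of sampling error. Let $w_k=\sup_{Q\in\gP(\gZ)}\E[\Wass_p^p(\widehat Q_k,Q)]/\Delta^p$, where $\widehat Q_k$ is the empirical distribution of $k$ independent samples from $Q$. Set
\[
\kappa_n^{\rm emp}=\frac1n\Big(1+3^p\sum_{k=1}^{n-1}w_k\Big),\qquad
\kappa_n^{\rm cov}=\inf_{J\ge0}\Big\{4^p2^{-Jp}+\frac{8^p}2\sum_{l=1}^J2^{-lp}\sqrt{\frac{m(\gZ,2^{-l}\Delta)}n}\Big\}.
\]
The first accepts any known worst-case rate for empirical measures. The second is explicit, and it tends to zero on every compact space. If $m(\gZ,r)\le A(\Delta/r)^d$ for $0<r\le\Delta$, the choice $2^J\approx n^{1/d}$ gives
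\[
\kappa_n^{\rm cov}\le C_{A,d,p}\cdot
\begin{cases}n^{-p/d},&d>2p,\\ n^{-1/2}\log(1+n),&d=2p,\\ n^{-1/2},&d<2p.\end{cases}
\]
Under the following optional assumption, the size of $\gZ$ enters only through $\Delta$.

\begin{assumption}[Loss function]\label{ass:vc}
The set $\Theta$ is a separable metric space, $L(\cdot,z)$ is continuous for each $z$, and the family $\mathcal B=\{\{z:L(\theta,z)>t\}:\theta\in\Theta,\ t\in\R\}$ has VC dimension at most $V$, where $V\ge1$.
\end{assumption}

\begin{theorem}[Generalization certificate]\label{thm:gen}
Let $0<\varepsilon<\Delta$ and $\tau=(\varepsilon/\Delta)^p$. Choose $\kappa_n$ in either of two ways:
\begin{enumerate}
\item[(i)] $\kappa_n=\min\{\kappa_n^{\rm emp},\kappa_n^{\rm cov}\}$, with no assumption on the loss;
\item[(ii)] $\kappa_n=C_0\sqrt{V/n}$ under Assumption~\ref{ass:vc}, where $C_0$ is a universal constant.
\end{enumerate}
Then for every $\gD\in\gP(\gZ)$ and every $\rho$ with $\kappa_n<\rho\le\tau$,
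\begin{equation}\label{eq:main}
\Pr\Big(\forall\theta\in\Theta,\ \E_\gD[L(\theta,z)]\le\gL_{\varepsilon,\gamma}(\theta,\gD_n)\Big)\ge1-\frac{e^{-nI(\gamma,\tau-\rho)}}{1-\kappa_n/\rho}.
\end{equation}
In particular, if $\tau\ge2\kappa_n$, the failure probability is bounded by (\ref{eq:simple}). In case (i), the same bounds hold for the event $\gD\in\gU_{\varepsilon,\gamma}(\gD_n)$.
\end{theorem}

The proofs for this subsection are in Appendix~\ref{app:main}. The choice $\rho=\tau$ replaces the prefactor in (\ref{eq:old}) by $(1-\kappa_n/\tau)^{-1}$, which tends to $1$. A smaller $\rho$ turns the unused transport budget into a larger exponent. The condition on $n$ does not involve $\gamma$.

\begin{remark}[Comparison with earlier bounds]
Take $\gZ=[0,1]^d$ with $d>2p$, fix $\gamma>0$, and let $\varepsilon=Cn^{-1/d}$ with a large constant $C$. Then (\ref{eq:old}) is vacuous for large $n$. The bounded differences inequality for $\Wass_p^p$ \citep{weed2019} gives failure probability $e^{-2n(\tau-w_n)^2}$, whose exponent is of order $n^{1-2p/d}$. Theorem~\ref{thm:gen} gives $2e^{-\gamma n}$.

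To illustrate case (ii), consider least squares regression on a compact subset of $\R^d$. The superlevel sets are unions of two half-spaces, so $V=O(d)$. The bound $2e^{-\gamma n}$ therefore holds from $n=O(d/\tau^2)$ onwards.
\end{remark}

Without the condition $\kappa_n<\tau$, our method still gives a bound of the form (\ref{eq:old}), with a covering radius of order $\varepsilon$ in place of $\varepsilon^p$.

\begin{prop}\label{prop:alln}
For every $n\ge1$ and $0<\varepsilon<\Delta$, with $\tau=(\varepsilon/\Delta)^p$,
\[
\Pr\big(\gD\notin\gU_{\varepsilon,\gamma}(\gD_n)\big)\le2\,(3\cdot8^p/\tau)^{2m(\gZ,\varepsilon/64)}\,e^{-\gamma n}.
\]
\end{prop}

The robustness certificate of \citet{liu2025} improves in the same way as (\ref{eq:old}). An \emph{$\varepsilon$-attack} is a family of Borel maps $\gM_\theta:\gZ\to\gZ$ with $\dis(z,\gM_\theta z)\le\varepsilon$ for all $z$. If $L(\theta,\cdot)$ is upper semicontinuous, measurable selection provides an attack that maximizes the loss over each $\varepsilon$-ball.

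\begin{theorem}[Robustness certificate]\label{thm:rob}
Let $(\gM_\theta)$ be an $\varepsilon$-attack, let $0<\sigma<\Delta$, and put $\tau=(\sigma/\Delta)^p$. Choose $\kappa_n$ as in Theorem~\ref{thm:gen} for the loss $L(\theta,\gM_\theta z)$. Then for $\kappa_n<\rho\le\tau$,
\[
\Pr\Big(\forall\theta\in\Theta,\ \E_\gD[L(\theta,\gM_\theta z)]\le\gL_{\varepsilon+\sigma,\gamma}(\theta,\gD_n)\Big)\ge1-\frac{e^{-nI(\gamma,\tau-\rho)}}{1-\kappa_n/\rho}.
\]
\end{theorem}

\subsection{Optimal exponent and sample complexity}\label{sec:opt}

Both $\Wass_p^p$ and $\KL$ are jointly convex and weakly lower semicontinuous, so $\gU_{\varepsilon,\gamma}(\gD_n)$ is convex and weakly compact. If it does not contain $\gD$, the separation theorem gives a nonnegative continuous loss that violates the certificate. Hence the best failure bound that is valid for all loss families and all distributions is exactly
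\[
F_n(\varepsilon,\gamma)=\sup_{\gD\in\gP(\gZ)}\Pr\big(\gD\notin\gU_{\varepsilon,\gamma}(\gD_n)\big).
\]
The two theorems below are proved in Appendix~\ref{app:opt}. The first shows that the exponent in (\ref{eq:main}) is asymptotically exact.

\begin{theorem}[Exact exponent]\label{thm:exp}
On every compact metric space, for $0<\varepsilon<\Delta$ and $\gamma\ge0$,
\[
\lim_{n\to\infty}-\frac1n\log F_n(\varepsilon,\gamma)=I\big(\gamma,(\varepsilon/\Delta)^p\big).
\]
\end{theorem}

The second determines when the certificate begins to hold. Let $n^*(\varepsilon,\gamma,\beta)$ be the least $n_0\ge1$ such that $F_n(\varepsilon,\gamma)\le\beta$ for all $n\ge n_0$. Put
\[
g=\gamma+\Big(\frac\varepsilon\Delta\Big)^{2p},\qquad
H_\gamma(\varepsilon)=\sup_{\varepsilon\le r<\Delta}\frac{m(\gZ,r)}{\gamma+(\varepsilon/r)^{2p}}.
\]

\begin{theorem}[Sample complexity]\label{thm:sample}
Let $0<\varepsilon\le\Delta/4$, $0\le\gamma\le1$ and $0<\beta\le1/25$. On every compact metric space,
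\begin{equation}\label{eq:general}
c\Big(H_\gamma(2\varepsilon)+\frac{\log(1/\beta)}g\Big)\le n^*(\varepsilon,\gamma,\beta)\le
C_p\Big(H_\gamma(\varepsilon/64)\log^2\frac4g+\frac{\log(1/\beta)}g\Big),
\end{equation}
where $c>0$ is universal and $C_p$ depends only on $p$. Suppose moreover that $A^{-1}(\Delta/r)^d\le m(\gZ,r)\le A(\Delta/r)^d$ for $0<r\le\Delta$, where $d>0$ and $d\ne2p$. Then, up to factors depending only on $A,d,p$,
\begin{equation}\label{eq:poly}
n^*(\varepsilon,\gamma,\beta)\asymp\frac{\log(1/\beta)}g+
\begin{cases}(\Delta/\varepsilon)^d,&d>2p,\\ (\Delta/\varepsilon)^d\,g^{\frac d{2p}-1},&d<2p.\end{cases}
\end{equation}
\end{theorem}

When $d>2p$ and $\Delta=1$, the term $\gamma^{-1}\varepsilon^{-pd}\log(1/\varepsilon)$ required by (\ref{eq:old}) thus becomes $\varepsilon^{-d}$. The condition $\tau\ge2\kappa_n$ in Theorem~\ref{thm:gen}(i) is then necessary up to a constant factor, even for a failure probability of $1/25$. In this regime a KL budget $\gamma\le1$ raises the confidence but does not change the order of the transport radius needed. When $d<2p$ it also reduces that radius.

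\section{Conclusions}

Once the transport budget of SR-WDRO absorbs the sampling error, the covering prefactor in its certificate is unnecessary. The remaining transport budget combines with the KL budget to give an exponent that is determined by a two-point problem and is optimal in the worst case.

\textbf{Limitations and future works.}
The bounds in (\ref{eq:general}) differ by a constant factor in the radius and by $\log^2(4/g)$. In particular, we do not determine the logarithmic factor at $d=2p$ when $g\to0$. Our lower bounds concern certificates for all losses, and we do not claim that the threshold in Theorem~\ref{thm:gen}(ii) is optimal for every $\gamma$. The thresholds remain too large to certify current image classifiers numerically. Finally, the results apply to the exact objective (\ref{eq:loss}) and do not account for the error of approximate training algorithms.

\appendix
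\section{Appendix}

\subsection{Inequalities between discrepancies}\label{app:disc}

This subsection contains the deterministic tools. We begin with the exponent $I$.

\begin{lemma}\label{lem:I}
We have $I(\gamma,t)\ge(\sqrt\gamma+\sqrt2\,t)^2$. The function $I(\gamma,\cdot)$ is nondecreasing, and it is left-continuous on $(0,1)$.
\end{lemma}
\begin{proof}
Fix $q\in(0,1)$ and let $\psi(a)=\kl(a,q)$ on $[q,1)$. Since $\psi''=1/(a(1-a))\ge4$ and $\psi'\ge0$, we have $((\psi')^2)'\ge8\psi'$. Both $\psi$ and $\psi'$ vanish at $q$, so $(\psi')^2\ge8\psi$. Hence $(\sqrt\psi)'\ge\sqrt2$ on $(q,1)$, which gives the first claim.

Increasing $t$ increases the objective in the definition of $I$ and shrinks its domain, so $I(\gamma,\cdot)$ is nondecreasing. Let $t_j\uparrow t\in(0,1)$, and choose $a_j$ attaining $I(\gamma,t_j)$ within $1/j$. Along a subsequence, $a_j\to a\in[0,1-t]$. If $a=0$, then $q_\gamma(a_j)\to0$ and $\kl(a_j+t_j,q_\gamma(a_j))\to\infty$, contradicting $I(\gamma,t_j)\le I(\gamma,t)<\infty$. So $a>0$. As $q_\gamma$ is continuous, $I(\gamma,t_j)\to\kl(a+t,q_\gamma(a))\ge I(\gamma,t)$. The last inequality extends to $a=1-t$ by continuity.
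\end{proof}

The next lemma gives the rate at which total variation can be exchanged for KL divergence.

\begin{lemma}\label{lem:clip}
Let $t\in[0,1)$ and $\KL(Q,\gD)\le I(\gamma,t)$. Then some $Q'\in\gP(\gZ)$ satisfies $\TV(Q,Q')\le t$ and $\KL(Q',\gD)\le\gamma$.
\end{lemma}
\begin{proof}
If $t=0$, take $Q'=Q$. If $\TV(Q,\gD)\le t$, take $Q'=\gD$. Otherwise let $h=dQ/d\gD$. By the intermediate value theorem, there are $0<u<1<v$ with
\[
\E_\gD(u-h)_+=\E_\gD(h-v)_+=t.
\]
Then $h'=\min\{v,\max\{u,h\}\}$ is the density of a probability measure $Q'$ with $\TV(Q,Q')=t$.

Put $s=(h'-u)/(v-u)\in[0,1]$, $q=\E_\gD s=(1-u)/(v-u)$ and $a=vq$. Then $1-a=u(1-q)$. Note that $s=1$ on $\{h>v\}$ and $s=0$ on $\{h<u\}$. In particular, $t\le u\,\gD(h<u)\le1-a$. With $\varphi(x)=x\log x$, convexity gives
\[
\KL(Q',\gD)=\E_\gD\varphi(h')\le q\varphi(v)+(1-q)\varphi(u)=\kl(a,q).
\]
We also have the pointwise identity
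\[
\varphi(h)-\varphi(h')=s\big[\varphi(v+(h-v)_+)-\varphi(v)\big]+(1-s)\big[\varphi(u-(u-h)_+)-\varphi(u)\big].
\]
Jensen's inequality under the probability measures $s\,d\gD/q$ and $(1-s)\,d\gD/(1-q)$ yields
\begin{align*}
\KL(Q,\gD)-\KL(Q',\gD)&\ge q\Big[\varphi\Big(v+\frac tq\Big)-\varphi(v)\Big]+(1-q)\Big[\varphi\Big(u-\frac t{1-q}\Big)-\varphi(u)\Big]\\
&=\kl(a+t,q)-\kl(a,q).
\end{align*}
Suppose that $\KL(Q',\gD)>\gamma$. Then $\kl(a,q)>\gamma$, so some $a_0\in[q,a)$ has $\kl(a_0,q)=\gamma$. Thus $q=q_\gamma(a_0)$ and $a_0<1-t$. The increments of the convex function $\kl(\cdot,q)$ are nondecreasing, so
\[
\KL(Q,\gD)>\gamma+\kl(a_0+t,q)-\kl(a_0,q)\ge I(\gamma,t).
\]
This contradicts the hypothesis.
\end{proof}

To treat both cases of Theorem~\ref{thm:gen} together, we let $T$ denote either
\[
T_W(\mu,\nu)=\Wass_p^p(\mu,\nu)/\Delta^p\qquad\text{or}\qquad T_L(\mu,\nu)=\sup_{B\in\mathcal B}|\mu(B)-\nu(B)|,
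\]
the latter under Assumption~\ref{ass:vc}. Both are symmetric, take values in $[0,1]$, and have the following properties.
\begin{itemize}
\item[(T1)] $T(\mu,\nu)$ is a countable supremum of functionals $\E_\mu f_1-\E_\nu f_2$ with $f_1,f_2$ bounded and Borel. In particular, it is measurable and jointly convex.
\item[(T2)] $T(\mu,\nu')\le T(\mu,\nu)+\TV(\nu,\nu')$.
\item[(T3)] $T^{1/b}$ satisfies the triangle inequality, where $b=p$ for $T_W$ and $b=1$ for $T_L$.
\end{itemize}
For $T_W$, (T1) follows from Kantorovich duality and the separability of $C(\gZ)$. For $T_L$, it suffices to use rational thresholds and a countable dense subset of $\Theta$. Indeed, if $(\theta_j,t_j)\to(\theta,t)$ and $t$ is not an atom of $L(\theta,\cdot)$ under $\mu+\nu$, the corresponding indicators converge almost everywhere. The remaining thresholds are limits of such $t$ from above. Property (T2) is immediate for $T_L$. For $T_W$, glue an optimal coupling of $\mu,\nu$ to a maximal coupling of $\nu,\nu'$. Property (T3) is standard.

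Fix $\gD$. For $\lambda\ge0$ and $\rho>0$, define
\[
\Phi_\lambda(\mu)=\inf_{Q\in\gP(\gZ)}\{\KL(Q,\gD)+\lambda T(\mu,Q)\},\qquad
\Gamma_\rho(\mu)=\sup_{\lambda\ge0}\{\Phi_\lambda(\mu)-\lambda\rho\}.
\]
The function $\Phi_\lambda$ takes values in $[0,\lambda]$, and it is nondecreasing and $1$-Lipschitz in $\lambda$. The pairs $(dQ/d\gD,\KL(Q,\gD))$ with finite divergence form a separable subset of $L^1(\gD)\times\R$. By (T2), the infimum may therefore be restricted to a fixed countable set. So $\Phi_\lambda(\gD_n)$ and $\Gamma_\rho(\gD_n)$ are Borel functions of the sample.

\begin{lemma}\label{lem:dual}
For $x\ge0$, we have $\Gamma_\rho(\mu)\le x$ if and only if some $Q$ satisfies $T(\mu,Q)\le\rho$ and $\KL(Q,\gD)\le x$. Moreover, for $0<\rho\le\tau<1$,
\begin{equation}\label{eq:convert}
\Gamma_\rho(\mu)\le I(\gamma,\tau-\rho)\quad\Longrightarrow\quad\exists Q:\ T(\mu,Q)\le\tau,\ \KL(Q,\gD)\le\gamma.
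\end{equation}
\end{lemma}
\begin{proof}
The ``if'' direction is immediate. For the converse, consider the nonempty convex set
\[
\mathcal S=\{(t,y)\in\R^2:\exists Q,\ T(\mu,Q)\le t,\ \KL(Q,\gD)\le y\}.
\]
It is closed. Indeed, densities of bounded relative entropy are uniformly integrable, so they have a subsequence converging weakly in $L^1(\gD)$, and both constraints are weakly lower semicontinuous.

If $(\rho,x)\notin\mathcal S$, strict separation gives $\alpha_1,\alpha_2$ with $\inf_{\mathcal S}(\alpha_1t+\alpha_2y)>\alpha_1\rho+\alpha_2x$. Both coefficients are nonnegative because $\mathcal S$ is closed upwards. Since $y\ge0$ on $\mathcal S$, we may increase $\alpha_2$ slightly and assume $\alpha_2>0$. Then $\lambda=\alpha_1/\alpha_2$ shows that $\Gamma_\rho(\mu)>x$.

Finally, (\ref{eq:convert}) follows from the equivalence, Lemma~\ref{lem:clip} and (T2).
\end{proof}

We also need the multiscale coupling. Write $r_l=2^{-l}\Delta$ and $m_l=m(\gZ,r_l)$, so that $m_0=1$.

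\begin{lemma}\label{lem:tree}
For each integer $J\ge0$, there are nested Borel partitions $\gC_0=\{\gZ\},\gC_1,\dots,\gC_J$ with $|\gC_l|\le m_l$ and the following property. If $0\le k\le J$ and $\mu,\nu$ agree on the cells of $\gC_k$, then
\[
T_W(\mu,\nu)\le4^p2^{-Jp}+8^p\sum_{l=k+1}^J2^{-lp}\,\TV_l(\mu,\nu),\qquad
\TV_l(\mu,\nu):=\frac12\sum_{C\in\gC_l}|\mu(C)-\nu(C)|.
\]
\end{lemma}
\begin{proof}
Choose an $r_l$-net of size $m_l$ for each $l$. Send each point to its nearest point in the net of level $J$, send that point to its nearest point in the net of level $J-1$, and so on, breaking ties by a fixed order. Let $\gC_l$ consist of the fibers at level $l$. A point moves by at most $r_l+\dots+r_J\le2r_l$, so these cells have diameter at most $4r_l$.

Match as much mass of $\mu$ and $\nu$ as possible within the cells of $\gC_J$. Then match as much of the remainder as possible within the cells of $\gC_{J-1}$, and continue. After level $l$, the unmatched mass is $\TV_l(\mu,\nu)$, which is zero for $l=k$. Mass matched at level $J$ travels at most $4r_J$. The mass matched at level $l-1$ is at most $\TV_l(\mu,\nu)$ and travels at most $8r_l$.
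\end{proof}

\subsection{Proofs for Section~\ref{sec:cert}}\label{app:main}

For a possibly dependent sequence $z_1,\dots,z_n$ with empirical distribution $\gD_n$, let $Q_i$ be the conditional law of $z_i$ given $z_1,\dots,z_{i-1}$. Put $\bar Q=\frac1n\sum_iQ_i$. We first show that $\bar Q$ is close to $\gD_n$. For $0\le k\le J$, define
\[
\kappa_{n,k,J}=4^p2^{-Jp}+\frac{8^p}2\sum_{l=k+1}^J2^{-lp}\sqrt{m_l/n},
\]
so that $\kappa_n^{\rm cov}=\inf_J\kappa_{n,0,J}$.

\begin{lemma}\label{lem:predict}
(a) If $\bar Q$ and $\gD_n$ agree almost surely on the cells of $\gC_k$, then $\E\,T_W(\gD_n,\bar Q)\le\kappa_{n,k,J}$.

(b) If the sequence is exchangeable, then $\E\,T(\gD_n,\bar Q)\le\kappa_n$, where $T=T_W$ in case (i) of Theorem~\ref{thm:gen} and $T=T_L$ in case (ii).
\end{lemma}
\begin{proof}
(a) The variables $\mathbf1_C(z_i)-Q_i(C)$ are martingale differences with conditional variance at most $Q_i(C)$. Hence $\sum_{C\in\gC_l}\E(\gD_n(C)-\bar Q(C))^2\le1/n$. By Cauchy--Schwarz, $\E\,\TV_l(\gD_n,\bar Q)\le\frac12\sqrt{m_l/n}$. Now apply Lemma~\ref{lem:tree}.

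(b) The bound $\kappa_n^{\rm cov}$ is part (a) with $k=0$. For the other two bounds, put $v_j=\sup_Q\E\,T(\widehat Q_j,Q)$. For $2\le i\le n$, let $A_i$ and $B_i$ be the empirical distributions of $z_1,\dots,z_{i-1}$ and of $z_i,\dots,z_n$. Exchangeability gives $Q_i=\E[B_i\mid z_1,\dots,z_{i-1}]$. By (T1) and conditional Jensen,
\[
\E\,T(A_i,Q_i)\le\E\,T(A_i,B_i).
\]
Given $\gD_n$, each of the two blocks is a sample without replacement from the $n$ observed points. Hoeffding's comparison theorem states that the expectation of a convex function of a vector-valued sample sum is no larger without replacement than with replacement \citep[Proposition~A.1.9]{vdv1996}. Applying it to $T(\cdot,\gD_n)$ gives
\[
\E\,T(A_i,\gD_n)\le v_{i-1},\qquad\E\,T(B_i,\gD_n)\le v_{n-i+1}.
\]
By (T3) and Minkowski's inequality,
\[
\big(\E\,T(\gD_n,Q_i)\big)^{1/b}\le v_{i-1}^{1/b}+\big(\E\,T(A_i,B_i)\big)^{1/b}\le2v_{i-1}^{1/b}+v_{n-i+1}^{1/b}.
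\]
Thus $\E\,T(\gD_n,Q_i)\le3^{b-1}(2v_{i-1}+v_{n-i+1})$. Bounding the term $i=1$ by $1$ and using convexity, we obtain
\[
\E\,T(\gD_n,\bar Q)\le\frac1n\Big(1+3^b\sum_{j=1}^{n-1}v_j\Big).
\]
For $T_W$ this is $\kappa_n^{\rm emp}$. For $T_L$, the VC inequality states that $v_j\le C\sqrt{V/j}$ with a universal $C$ \citep[Theorem~8.3.23]{vershynin2018}. The right-hand side is then at most $C_0\sqrt{V/n}$ with $C_0=1+6C$.
\end{proof}

We return to independent samples from $\gD$. The following moment bound takes the place of the union bound behind (\ref{eq:old}).

\begin{lemma}\label{lem:moment}
(a) With $T$ and $\kappa_n$ as in Lemma~\ref{lem:predict}(b), for every $\rho>\kappa_n$,
\[
\E\,e^{n\Gamma_\rho(\gD_n)}\le\frac1{1-\kappa_n/\rho}.
\]
(b) Let $T=T_W$, let $C_i$ be the cell of $\gC_k$ containing $z_i$, and let $K=\sum_{C\in\gC_k}\gD_n(C)\log\frac{\gD_n(C)}{\gD(C)}$. For every $\rho>\kappa_{n,k,J}$,
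\[
\E\big[e^{n\Gamma_\rho(\gD_n)}\,\big|\,C_1,\dots,C_n\big]\le\frac{e^{nK}}{1-\kappa_{n,k,J}/\rho}.
\]
\end{lemma}
\begin{proof}
(a) Fix $\lambda\ge0$. Let $\nu$ be the law on $\gZ^n$ whose density with respect to $\gD^{\otimes n}$ is proportional to $e^{n\Phi_\lambda(\gD_n)}$. It is exchangeable, and
\[
\log\E\,e^{n\Phi_\lambda(\gD_n)}=n\E_\nu\Phi_\lambda(\gD_n)-\KL(\nu,\gD^{\otimes n}).
\]
Form $Q_i$ and $\bar Q$ under $\nu$. The chain rule and the convexity of relative entropy give
\[
\KL(\nu,\gD^{\otimes n})=\sum_{i=1}^n\E_\nu\KL(Q_i,\gD)\ge n\E_\nu\KL(\bar Q,\gD).
\]
By definition, $\Phi_\lambda(\gD_n)\le\KL(\bar Q,\gD)+\lambda T(\gD_n,\bar Q)$. The entropy terms are finite and cancel, so Lemma~\ref{lem:predict}(b) yields
\begin{equation}\label{eq:laplace}
\E\,e^{n\Phi_\lambda(\gD_n)}\le e^{n\lambda\kappa_n}\qquad\text{for all }\lambda\ge0.
\end{equation}
Since $\Phi_\lambda$ is nondecreasing in $\lambda$, every $\lambda_0\ge0$ satisfies
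\[
e^{n(\Phi_{\lambda_0}-\lambda_0\rho)}=\int_{\lambda_0}^\infty n\rho\,e^{n(\Phi_{\lambda_0}-\lambda\rho)}\,d\lambda\le\int_0^\infty n\rho\,e^{n(\Phi_\lambda-\lambda\rho)}\,d\lambda.
\]
Take the supremum over $\lambda_0$ and then the expectation. By Tonelli's theorem and (\ref{eq:laplace}),
\[
\E\,e^{n\Gamma_\rho(\gD_n)}\le\int_0^\infty n\rho\,e^{-n\lambda(\rho-\kappa_n)}\,d\lambda=\frac\rho{\rho-\kappa_n}.
\]

(b) Fix cells $C_1,\dots,C_n$ of positive mass. The conditional law of the sample is $P'=\bigotimes_i\gD(\cdot\mid C_i)$. Define $\nu$ as before, with $P'$ in place of $\gD^{\otimes n}$, and put $\bar\gD=\frac1n\sum_i\gD(\cdot\mid C_i)$. By the chain rule and joint convexity,
\[
\KL(\nu,P')=\sum_i\E_\nu\KL\big(Q_i,\gD(\cdot\mid C_i)\big)\ge n\E_\nu\KL(\bar Q,\bar\gD).
\]
Each $Q_i$ is concentrated on $C_i$, so $\bar Q$, $\bar\gD$ and $\gD_n$ agree on the cells of $\gC_k$. On a cell $C$ we have $d\bar\gD/d\gD=\gD_n(C)/\gD(C)$. Therefore $\KL(\bar Q,\gD)=\KL(\bar Q,\bar\gD)+K$. The argument for (\ref{eq:laplace}), now with Lemma~\ref{lem:predict}(a), gives $\E_{P'}e^{n\Phi_\lambda(\gD_n)}\le e^{nK+n\lambda\kappa_{n,k,J}}$. Integrating over $\lambda$ as in (a) finishes the proof.
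\end{proof}

\paragraph{Proof of Theorem~\ref{thm:gen}.}
By Lemma~\ref{lem:moment}(a) and Markov's inequality, the event $\Gamma_\rho(\gD_n)\le I(\gamma,\tau-\rho)$ has probability at least the right-hand side of (\ref{eq:main}). On this event, (\ref{eq:convert}) provides $Q$ with
\[
T(\gD_n,Q)\le\tau,\qquad\KL(Q,\gD)\le\gamma.
\]
In case (i), this says that $\gD\in\gU_{\varepsilon,\gamma}(\gD_n)$, and the certificate follows.

In case (ii), we use $Q$ to construct members of the ambiguity set with large loss. Fix $\theta\in\Theta$ and $z_*\in\gZ$. Put $f=L(\theta,\cdot)$ and $f_*=\min\{f,f(z_*)\}$. Obtain $\widetilde Q$ from $\gD_n$ by moving to $z_*$ the mass $\tau$ on which $f_*$ is smallest, splitting an atom if necessary. Then $\Wass_p^p(\gD_n,\widetilde Q)\le\tau\Delta^p=\varepsilon^p$. For $t<f(z_*)$,
\[
\widetilde Q(f_*>t)=\min\{1,\gD_n(f>t)+\tau\}\ge Q(f>t)=Q(f_*>t).
\]
For $t\ge f(z_*)$, the set $\{f_*>t\}$ is empty. So $f_*$ is stochastically larger under $\widetilde Q$ than under $Q$.

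Lift the quantile coupling of these two real laws to $\gZ\times\gZ$ and disintegrate it. This gives a Markov kernel $R$ with $QR=\widetilde Q$ such that $R(z,\{f_*\ge f_*(z)\})=1$ for $Q$-almost every $z$. Redefine $R(z,\cdot)=\delta_z$ on the exceptional null set, so that this holds for every $z$. Let $\gD'=\gD R$. By data processing, $\KL(\widetilde Q,\gD')\le\KL(Q,\gD)\le\gamma$. Hence $\gD'\in\gU_{\varepsilon,\gamma}(\gD_n)$, and
\[
\E_\gD f_*\le\E_{\gD'}f_*\le\E_{\gD'}f\le\gL_{\varepsilon,\gamma}(\theta,\gD_n).
\]
Letting $f(z_*)$ increase to $\sup f$ proves (\ref{eq:main}) by monotone convergence.

In both cases, (\ref{eq:simple}) follows from the choice $\rho=2\kappa_n$ and Lemma~\ref{lem:I}.\qed

\paragraph{Proof of Proposition~\ref{prop:alln}.}
Let $J$ be the least integer with $r_J\le\varepsilon/32$. Then
\begin{equation}\label{eq:J}
r_J>\varepsilon/64,\qquad4^p2^{-Jp}\le\tau/8.
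\end{equation}
Put $m=m(\gZ,\varepsilon/64)$, so that $m_l\le m$ for $l\le J$. If $n\ge2\cdot64^pm/\tau^2$, then $\kappa_{n,0,J}\le\tau/8+\frac{8^p}2\sqrt{m/n}\le\tau/2$, and Theorem~\ref{thm:gen} gives the bound $2e^{-\gamma n}$.

Otherwise, apply Lemma~\ref{lem:moment}(b) with $k=J$ and $\rho=\tau$. There are at most $\binom{n+m}m$ vectors of cell counts, and by the method of types each has probability at most its value of $e^{-nK}$. Hence
\[
\E\,e^{n\Gamma_\tau(\gD_n)}\le2\binom{n+m}m\le2\big(e(1+n/m)\big)^m\le2(3\cdot8^p/\tau)^{2m}.
\]
Markov's inequality and Lemma~\ref{lem:dual} complete the proof.\qed

\paragraph{Proof of Theorem~\ref{thm:rob}.}
Let $\gD'\in\gU_{\sigma,\gamma}(\gD_n)$, with intermediate distribution $Q$. The triangle inequality gives $\Wass_p(\gD_n,(\gM_\theta)_\#Q)\le\sigma+\varepsilon$, and data processing gives $\KL((\gM_\theta)_\#Q,(\gM_\theta)_\#\gD')\le\gamma$. Thus $(\gM_\theta)_\#\gD'\in\gU_{\varepsilon+\sigma,\gamma}(\gD_n)$, and
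\[
\sup_{\gD'\in\gU_{\sigma,\gamma}(\gD_n)}\E_{\gD'}[L(\theta,\gM_\theta z)]\le\gL_{\varepsilon+\sigma,\gamma}(\theta,\gD_n).
\]
Now apply Theorem~\ref{thm:gen} to the loss $L(\theta,\gM_\theta z)$ with radius $\sigma$.\qed

\subsection{Proofs for Section~\ref{sec:opt}}\label{app:opt}

Here $T=T_W$ and $\tau=(\varepsilon/\Delta)^p$. We say that $\gD$ is \emph{covered} if $\gD\in\gU_{\varepsilon,\gamma}(\gD_n)$. Fix points $\xi_0,\xi_1$ at distance $\Delta$, and write $P_q=(1-q)\delta_{\xi_0}+q\delta_{\xi_1}$ and $\hat a=\gD_n(\{\xi_1\})$. Every $Q$ with $\KL(Q,P_q)<\infty$ is supported on these two points. For samples from $P_q$, it follows that
\begin{equation}\label{eq:two}
P_q\text{ is covered}\iff\exists a'\in[0,1]:\ |\hat a-a'|\le\tau,\ \kl(a',q)\le\gamma.
\end{equation}

\paragraph{Proof of Theorem~\ref{thm:exp}.}
Fix $\rho\in(0,\tau)$. Since $\kappa_n^{\rm cov}\to0$, Theorem~\ref{thm:gen}(i) gives $\liminf_n-\frac1n\log F_n\ge I(\gamma,\tau-\rho)$. By Lemma~\ref{lem:I}, the right-hand side tends to $I(\gamma,\tau)$ as $\rho\downarrow0$.

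Conversely, fix $a\in(0,1-\tau)$ and let $q=q_\gamma(a)$. The condition $\kl(a',q)\le\gamma$ forces $a'\le a$. By (\ref{eq:two}), $P_q$ is not covered when $\hat a>a+\tau$. By Cram\'er's theorem, this event has probability $\exp(-n\,\kl(a+\tau,q)+o(n))$. Taking the infimum over $a$ gives $\limsup_n-\frac1n\log F_n\le I(\gamma,\tau)$.\qed

\paragraph{Proof of the upper bounds in Theorem~\ref{thm:sample}.}
We let the KL budget handle the coarse cells and the transport budget handle the fine ones. Assume that $n\ge8\log(1/\beta)/g$. Take $J$ as in (\ref{eq:J}), and let $k$ be the largest index in $\{0,\dots,J\}$ with $m_k\le ng/8$. It exists because $m_0=1$. We claim that $F_n\le\beta$ provided that
\begin{equation}\label{eq:S}
S:=\sum_{l=k+1}^J2^{-lp}\sqrt{m_l/n}\le8^{-p}\,\tau/4.
\end{equation}

Indeed, (\ref{eq:S}) gives $\kappa_{n,k,J}\le\tau/4$. \citet{agrawal2020} proved that the empirical divergence $K$ of $n$ independent samples on at most $m$ categories satisfies $\E\,e^{snK}\le(1-s)^{-(m-1)}$ for $0\le s<1$. Together with Lemma~\ref{lem:moment}(b) and conditional Jensen, this yields
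\[
\E\,e^{n\Gamma_{\tau/2}(\gD_n)/2}\le\sqrt2\,\E\,e^{nK/2}\le2^{m_k}\le e^{ng/8}.
\]
By Lemma~\ref{lem:I}, $I(\gamma,\tau/2)\ge\gamma+\tau^2/2\ge g/2$. So (\ref{eq:convert}) and Markov's inequality give $F_n\le e^{ng/8-ng/4}\le\beta$, as claimed. It remains to verify (\ref{eq:S}).

For a general space, assume also that $n\ge B\,H_\gamma(\varepsilon/64)$ with $B\ge16$, and put $y_l=(\varepsilon/r_l)^{2p}$. For $k<l\le J$,
\[
\frac g8<\frac{m_l}n\le\frac{\gamma+y_l}B.
\]
This forces $y_l>g\ge\gamma$. Each term of $S$ is therefore at most $2^{-lp}\sqrt{2y_l/B}=\tau\sqrt{2/B}$. The numbers $y_l$ grow by the factor $4^p$ and lie in $(g,64^{2p})$, and $g\le17/16$. Hence there are at most $8\log(4/g)$ terms. Taking $B=C_p\log^2(4/g)$ proves (\ref{eq:S}) and the upper bound in (\ref{eq:general}).

Now suppose that $m_l\le A2^{ld}$, and let $C$ denote constants depending on $A,d,p$. If $d>2p$, then
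\[
S\le C\,2^{J(d/2-p)}n^{-1/2}\le C\tau\sqrt{(\Delta/\varepsilon)^d/n}.
\]
If $d<2p$, then either $k=J$ and $S=0$, or $A2^{(k+1)d}\ge m_{k+1}>ng/8$. In the latter case,
\[
S\le C\,2^{-(k+1)(p-d/2)}n^{-1/2}\le C\sqrt g\,(ng)^{-p/d}.
\]
So (\ref{eq:S}) holds for $n\ge C(\Delta/\varepsilon)^d$ when $d>2p$, and for $n\ge C(\Delta/\varepsilon)^dg^{d/(2p)-1}$ when $d<2p$.\qed

\paragraph{Proof of the lower bounds in Theorem~\ref{thm:sample}.}
Data processing gives $Q(B)\log(1/\gD(B))\le\KL(Q,\gD)+\log2$ for every Borel set $B$ of positive mass. In particular,
\begin{equation}\label{eq:small}
\KL(Q,\gD)\le1\ \text{ and }\ \gD(B)\le e^{-4}\quad\Longrightarrow\quad Q(B)<1/2.
\end{equation}

\emph{The confidence term.} Let $n=n^*$, so that $F_n\le\beta$. Suppose first that $g>1/64$, and take $q=e^{-4}$. With probability $e^{-4n}$ we have $\hat a=1$, and then $P_q$ is not covered, by (\ref{eq:two}), (\ref{eq:small}) and $\tau\le1/4$. Hence $n\ge\log(1/\beta)/4\ge\log(1/\beta)/(256g)$.

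If $g\le1/64$, let $q_\pm=\frac12\pm2\sqrt g$. By (\ref{eq:two}) and Pinsker's inequality, coverage of $P_q$ implies $|\hat a-q|\le\tau+\sqrt{\gamma/2}<2\sqrt g$. So the test $\hat a>1/2$ distinguishes $P_{q_+}$ from $P_{q_-}$ with both errors at most $\beta$. By the Bretagnolle--Huber inequality, the two errors sum to at least $\frac12e^{-n\,\kl(q_+,q_-)}$. Moreover,
\[
\kl(q_+,q_-)\le\frac{(q_+-q_-)^2}{q_-(1-q_-)}\le86g.
\]
Therefore $n\ge\log(1/(4\beta))/(86g)\ge\log(1/\beta)/(172g)$.

\emph{The covering term.} Fix $r\in[2\varepsilon,\Delta)$ and put $g_r=\gamma+(\varepsilon/r)^{2p}$. We show that
\begin{equation}\label{eq:scale}
n^*\ge c\,m(\gZ,r)/g_r.
\end{equation}
Extend $\{\xi_0,\xi_1\}$ to a maximal set $\mathcal N$ whose pairwise distances exceed $r$. Its size $M$ is at least $\max\{2,m(\gZ,r)\}$. Let $\gD$ be uniform on $\mathcal N$. If $\gD$ is covered, the intermediate distribution $Q$ is supported on $\mathcal N$, and so
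\begin{equation}\label{eq:tv}
\TV(\gD_n,Q)\le(\varepsilon/r)^p\le1/2.
\end{equation}
If $n\le e^{-4}M$, this contradicts (\ref{eq:small}) applied to the support of $\gD_n$. Thus $n^*\ge e^{-4}M$, which proves (\ref{eq:scale}) when $g_r\ge1/250$.

If $g_r<1/250$, take $n=\lfloor M/(250g_r)\rfloor\ge M$. Each centered count $Y_z=n(\gD_n(\{z\})-1/M)$ has variance $s^2=\frac nM(1-\frac1M)\ge\frac12$ and fourth moment at most $3s^4+s^2\le5s^4$. By H\"older's inequality, $\E|Y_z|\ge s/\sqrt5$. Hence $X=\TV(\gD_n,\gD)=\frac1{2n}\sum_{z\in\mathcal N}|Y_z|$ satisfies
\[
\E X\ge\frac{Ms}{2\sqrt5\,n},\qquad\E X^2\le\Big(\frac{Ms}{2n}\Big)^2.
\]
By the Paley--Zygmund inequality, $X\ge\E X/2$ with probability at least $1/20$. On this event,
\[
X^2\ge\frac{M-1}{80n}\ge\frac M{160n}>\frac32g_r.
\]
On the other hand, by (\ref{eq:tv}) and Pinsker's inequality, coverage requires $X\le(\varepsilon/r)^p+\sqrt{\gamma/2}\le\sqrt{3g_r/2}$. Therefore $F_n\ge1/20>\beta$, and $n^*\ge n+1>M/(250g_r)$. This proves (\ref{eq:scale}).

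Since $g_r\le\gamma+(2\varepsilon/r)^{2p}$, taking the supremum over $r$ in (\ref{eq:scale}) gives $n^*\ge cH_\gamma(2\varepsilon)$. Together with the confidence term, this proves the lower bound in (\ref{eq:general}).

For (\ref{eq:poly}) with $d>2p$, use $r=2\varepsilon$ in (\ref{eq:scale}). For $d<2p$, note that $r_*=\varepsilon g^{-1/(2p)}$ lies in $[\varepsilon/2,\Delta]$. The point $r$ of $[2\varepsilon,\Delta/2]$ nearest to $r_*$ is within a factor $4$ of it. For this $r$, we have $g_r\le(1+4^{2p})g$ and $m(\gZ,r)\ge A^{-1}4^{-d}(\Delta/\varepsilon)^dg^{d/(2p)}$. Substituting these into (\ref{eq:scale}) completes the proof.\qed

\end{document}
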